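# Differentiable Exact Penalization without a Threshold for Nondegenerate Semidefinite Programs with Known Data Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical differentiable penalty functions become exact once their parameter passes a threshold that is not known in advance. We remove this threshold for nonlinear semidefinite programs with $C^3$ data, assuming that every feasible point is nondegenerate and that a bound is known for the data and their first two derivatives near the feasible set. We give an explicit function $\Phi_c$ with locally Lipschitz gradient that has the following properties for **every** $c>0$. Its stationary points are the KKT points together with the infeasible stationary points of the constraint violation. Its global minimizers and its feasible local minimizers are those of the program. Its Clarke generalized Hessian at a KKT point is positive definite if and only if the strong second-order sufficient condition holds. Some a priori bound on the data is shown to be unavoidable. For nondegenerate linear programs over the semidefinite cone with a trace constraint, the bound can be read off the data, every stationary point is optimal, and $\Phi_c$ is quasar-convex for large $c$. Han (2014) asserted positive definiteness for every $c>0$ in the linear case, under primal and dual nondegeneracy. We show that this fails for the function considered there.

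**Key words:** *nonlinear semidefinite programming, differentiable exact penalty function, penalty threshold, constraint nondegeneracy, strong second-order sufficient condition.*

**Mathematics Subject Classification:** *90C22, 90C26, 90C30*

## 1 Introduction

Let $\mathbb X$ be a Euclidean space, and let $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^m$ and $g:\mathbb X\to\mathbb S^n$ be three times continuously differentiable. We study the nonlinear semidefinite program
$$\min_{x\in\mathbb X}\{f(x):\ h(x)=0,\ g(x)\in\mathbb S^n_+\}.\tag{1.1}$$
The purpose of a differentiable exact penalty function is to replace (1.1) by one smooth unconstrained minimization.

Such functions originate with Fletcher [10], who substituted a least-squares multiplier estimate into an augmented Lagrangian. They were developed for nonlinear programming in [13, 6, 17], for second-order cone programming in [12], and for (1.1) by Han [15]. Later work treats exact augmented Lagrangians for semidefinite constraints [11], global exactness [7], implementation [8, 9], complexity [14], and equality constraints over a convex set [22].

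In all of these works the penalty parameter must be large enough. The guaranteed threshold depends on how close the feasible set comes to degeneracy. This is a global quantity, and even for linear programs it is NP-complete to decide whether a degenerate feasible basis exists [4]. Algorithms therefore increase the parameter as they run, and so minimize several functions instead of one. The threshold in the second-order theorem of [15] may also depend on the margin in the second-order sufficient condition.

One statement in [15] has no threshold. Theorem 4.7 there asserts that, for a primal and dual nondegenerate linear semidefinite program, the generalized Hessian at the solution is positive definite for every $c>0$. Its proof covers only large $c$, and Example 4.4 below shows that the assertion is false. It does raise a natural question: can the whole theory hold for every positive parameter?

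We answer this affirmatively, assuming nondegeneracy at all feasible points, as in [15], and a known bound on the data and their first two derivatives near the feasible set. No modulus of nondegeneracy or of second-order growth has to be known, and neither does a feasible point. For every $c>0$, our function $\Phi_c$ has these properties.

- Its stationary points are exactly the KKT points and the infeasible stationary points of the constraint violation (Theorem 3.2).
- Its infimum, global minimizers and feasible local minimizers are those of (1.1). Local minimizers need not be isolated (Theorem 3.4).
- Its generalized Hessian at a KKT point is positive definite if and only if the strong second-order sufficient condition holds (Theorem 4.3).

Proposition 3.5 shows that no continuously differentiable formula in finitely many derivatives can do this without some bound on the data. We know of no earlier function with these three properties for every parameter, even in nonlinear programming.

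The construction makes three changes to that of [15]. First, the multiplier estimate is weighted by the Lyapunov operator instead of its square. Second, the penalty coefficient is computed at each point from the normal matrix of this estimate. Third, we take a smooth minimum of the resulting function and a shifted measure of infeasibility, which switches the objective off where local information cannot control it. Related devices have appeared before. First-order weights are used for bound constraints in [9], and general weighting operators in [22]. Pointwise lower bounds on the penalty parameter guide the updates in [14]. Ignoring the objective far from feasibility is the principle of two-phase methods.

We write $\mathbb Y=\mathbb R^m\times\mathbb S^n$, with the Euclidean and Frobenius norms on the factors, and
$$G=(h,g),\qquad K=\{0\}\times\mathbb S^n_+,\qquad K^*=\mathbb R^m\times\mathbb S^n_+ .$$
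Linear and bilinear maps carry operator norms, $\mathcal J$ denotes the Jacobian, $\partial$ is Clarke's generalized Jacobian, and $\Pi_K$ is the projection onto $K$. For $u=(a,U)$ and $v=(a',V)$, put $u\circ v=(0,\frac12(UV+VU))$. The map $v\mapsto u\circ v$ is self-adjoint, and $\|u\circ v\|\le\|u\|\|v\|$. If $u\in K$, $v\in K^*$ and $\langle u,v\rangle=0$, then $u\circ v=0$. Infeasibility is measured by
$$P(x)=G(x)-\Pi_K(G(x)),\qquad \alpha(x)=\|P(x)\|^2 .$$
We abbreviate $J=\mathcal JG(x)$ and omit the argument $x$ when it is clear. Thus $\nabla\alpha=2J^*P$.

Section 2 introduces the multiplier estimate, and Section 3 proves exactness. Section 4 treats second-order properties and then the linear case. Section 5 concludes.

## 2 Estimation of Multipliers

Let $L(x,y)=f(x)-\langle y,G(x)\rangle$. A point $x$ is a KKT point, with multiplier $y$, if
$$\nabla_xL(x,y)=0,\qquad G(x)\in K,\qquad y\in K^*,\qquad\langle y,G(x)\rangle=0 .$$

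**Definition 2.1** ([2]). A feasible point $x$ is *nondegenerate* if
$$J\mathbb X+\{0\}\times\operatorname{lin}\mathcal T_{\mathbb S^n_+}(g(x))=\mathbb Y,$$
where $\operatorname{lin}\mathcal T$ is the lineality space of the tangent cone.

Every nondegenerate local minimizer is a KKT point [2]. The following two assumptions are in force throughout.

**(A1)** For a given $\delta\in(0,1]$, the quantities $|f|$, $\|\nabla f\|$, $\|\nabla^2f\|$, $\|G\|$, $\|\mathcal JG\|$ and $\|\mathcal J^2G\|$ are at most $1$ on $\{x:\|P(x)\|\le\delta\}$.

**(A2)** The feasible set is nonempty, and each of its points is nondegenerate.

Assumption (A1) is a normalization once a bound is known. If $M\ge1$ bounds the six quantities on $\{\|P\|\le1\}$, then dividing $f$ and $G$ by $M$ gives (A1) with $\delta=1/M$.

Define the self-adjoint operator $N=N(x)$ on $\mathbb Y$ by
$$N(x)v=JJ^*v+G(x)\circ v .$$

**Lemma 2.2.** *A feasible point $x$ is nondegenerate if and only if $N(x)$ is positive definite.*

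*Proof.* The orthogonal complement of the subspace in Definition 2.1 consists of the $v=(a,V)$ with $J^*v=0$ and $g(x)V=0$. These are exactly the zeros of $\langle v,Nv\rangle=\|J^*v\|^2+\|g(x)^{1/2}V\|^2$. □

Hence the open set $\Omega=\{x: N(x)\succ0,\ \|P(x)\|<\delta\}$ contains the feasible set. On $\Omega$ we define
$$y(x)=N^{-1}J\nabla f,\qquad w(x)=\big(\delta^{-1}+\operatorname{tr}N^{-1}\big)^{-1}.$$
The estimate $y(x)$ minimizes $\|\nabla_xL(x,v)\|^2+\langle v,G\circ v\rangle$ over $v$. Both functions are $C^2$, and
$$0<w\le\delta\le1,\qquad \|N^{-1}\|\le 1/w .$$
We also put $y'=\mathcal Jy(x)$, $r=\nabla_xL(x,y(x))$ and $H=\nabla^2_{xx}L(x,y(x))$.

**Proposition 2.3.** *At a KKT point, $y(x)$ is the unique multiplier. At every $x\in\Omega$,*
$$Jr=G\circ y,\qquad Ny'\xi=\mathcal J^2G[\xi,r]+JH\xi-y\circ J\xi\quad(\xi\in\mathbb X),\tag{2.1}$$
$$\|y\|\le\frac1w,\qquad\|r\|,\ \|H\|\le\frac2w,\qquad\|y'\|\le\frac5{w^2},\qquad\|\nabla w\|\le3 .\tag{2.2}$$

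*Proof.* A multiplier $y^*$ satisfies $Ny^*=JJ^*y^*=J\nabla f$, so it equals $y(x)$. The first identity in (2.1) restates $Ny=J\nabla f$, and the second is its derivative. The bounds on $y$, $r$, $H$ and $y'$ follow in this order from (A1) and (2.1). Finally,
$$\langle\nabla w,\xi\rangle=w^2\operatorname{tr}\big(N^{-1}(\mathcal JN(x)\xi)N^{-1}\big).\tag{2.3}$$
Here $\|\mathcal JN(x)\xi\|\le3\|\xi\|$ and $w^2\operatorname{tr}N^{-2}\le1$. □

**Lemma 2.4.** *Let $x\in\Omega$ and $w=w(x)$. Then*
$$\|J^*P\|\ge(w-\|P\|)\,\|P\|.\tag{2.4}$$
*If $\|P(x)\|\le w/10$, then the closed ball of radius $w/10$ about $x$ lies in $\Omega$. At every point $u$ of this ball, $w(u)\ge0.7w$ and $\|\mathcal JG(u)^*P(u)\|\ge\frac w2\|P(u)\|$.*

*Proof.* Since $\Pi_K(G)\circ P=0$, we have $JJ^*P=NP-P\circ P$, which gives (2.4).

Follow a segment of length $w/10$ starting at $x$. While it stays in $\Omega$, the function $\|P\|$ is $1$-Lipschitz along it and $w(\cdot)$ is $3$-Lipschitz. So $\|P(u)\|\le w/5<\delta$ and $\lambda_{\min}(N(u))\ge w(u)\ge0.7w$. The segment therefore cannot leave $\Omega$. The last claim is (2.4) at $u$. □

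## 3 Exact Penalty Function

Fix any $c>0$. For $x\in\Omega$, let
$$\omega(x)=c+10^6\,w(x)^{-4},$$
$$\Psi_c(x)=\min_{z\in K}\Big\{f-\langle y,G-z\rangle+\frac\omega2\|G-z\|^2\Big\}
=f+\frac\omega2\operatorname{dist}^2\Big(G-\frac y\omega,K\Big)-\frac{\|y\|^2}{2\omega}.\tag{3.1}$$
This is the usual augmented Lagrangian with multiplier $y(x)$ and coefficient $\omega(x)$. Outside $\Omega$, put $\Psi_c=+\infty$. Next let
$$B_c(x)=2+\frac c8\,\alpha(x),\qquad
\chi(s)=\begin{cases}s,&s\le0,\\ s-s^2/2,&0\le s\le1,\\ 1/2,&1\le s\le+\infty.\end{cases}$$
Our penalty function, finite on all of $\mathbb X$, is
$$\boxed{\ \Phi_c=B_c+\chi(\Psi_c-B_c).\ }\tag{3.2}$$
An evaluation needs the values and first derivatives of the data at $x$, the inverse of $N(x)$, and two spectral decompositions in $\mathbb S^n$.

We always have $\Phi_c\le\Psi_c$. Equality holds where $\Psi_c\le B_c$, and elsewhere $\Phi_c\ge2$. Taking $z=G(x)$ in (3.1) shows that
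$$\Phi_c(x)=\Psi_c(x)\le f(x)\le1\quad\text{for feasible }x.\tag{3.3}$$

For $x\in\Omega$, let $z=\Pi_K(G-y/\omega)$ be the minimizer in (3.1), and put
$$D=G-z,\qquad d=\|D\|,\qquad\hat y=y-\omega D,\qquad E=\nabla_xL(x,\hat y)=r+\omega J^*D .$$
By the properties of the projection, $\hat y\in K^*$ and $\langle\hat y,z\rangle=0$. Moreover,
$$\Psi_c=f-\langle y,D\rangle+\frac\omega2d^2,\qquad
\nabla\Psi_c=E-(y')^*D+\frac{d^2}2\nabla\omega.\tag{3.4}$$
In particular, $\nabla\Psi_c$ is locally Lipschitz on $\Omega$. By Proposition 2.3, $x$ is a KKT point if and only if $D=0$ and $E=0$. In that case $\Psi_c=f$ and $\nabla\Psi_c=0$.

The function $\Psi_c$ influences $\Phi_c$ only on
$$\mathcal U_c=\{x\in\Omega:\Psi_c(x)<B_c(x)+1\}.$$
On this set we have estimates with absolute constants. The identity in part (b) of the proof is a counterpart of the computation in [15, Proposition 3.3].

**Proposition 3.1.** *Let $x\in\mathcal U_c$.*

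(a) $\|P\|\le d\le0.007\,w^2$.

(b) $\|E\|\ge0.99\,\omega wd$ *and* $\|\nabla\Psi_c-E\|\le\|E\|/20$.

(c) *If $\Psi_c>B_c$, then $E\ne0$ and $\|\omega J^*P-E\|\le\|E\|/20$.*

*Proof.* (a) Since $z\in K$, we have $\|P\|\le d$. By (3.4) and $d/w\le\omega d^2/4+1/(\omega w^2)$,
$$-1-\frac1{\omega w^2}+\frac{\omega d^2}4\le\Psi_c<B_c+1\le3+\frac{\omega d^2}8 .$$
Thus $\omega d^2\le40$, and $d\le\sqrt{40}\cdot10^{-3}w^2$.

(b) From (2.1) and $z\circ\hat y=0$ we obtain
$$JE=G\circ y+\omega(ND-G\circ D)=\omega ND+G\circ\hat y=\omega ND+D\circ\hat y .$$
Since $\|\hat y\|\le1/w+\omega d$, it follows that
$$\|E\|\ge\|JE\|\ge\omega d\Big(w-\frac1{\omega w}-d\Big)\ge0.99\,\omega wd .$$
By (2.2), $\|\nabla\omega\|\le12\omega/w$. Hence (3.4) and (a) give
$$\|\nabla\Psi_c-E\|\le\frac{5d}{w^2}+\frac{6\omega d^2}w\le0.043\,\omega wd\le\frac{\|E\|}{20}.$$

(c) Here $2<\Psi_c\le1+d/w+\omega d^2/2$, so $\omega d^2>1$. Therefore $\omega wd\ge\sqrt\omega\,w\ge1000/w$, and $\|E\|\ge990/w$ by (b). The projection is nonexpansive, so $\|D-P\|\le\|y\|/\omega$. Consequently
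$$\|E-\omega J^*P\|\le\|r\|+\|y\|\le 3/w\le\|E\|/20.\qquad\square$$

**Theorem 3.2.** *Assume (A1) and (A2), and let $c>0$ be arbitrary. Then $\Phi_c$ has a locally Lipschitz gradient on $\mathbb X$. Moreover, $\nabla\Phi_c(x)=0$ if and only if $x$ is a KKT point, or $x$ is infeasible and $\nabla\alpha(x)=0$.*

*Proof.* The smoothness claim is clear on $\Omega$. We show that the closure of $\mathcal U_c$ lies in $\Omega$. Suppose that $x^k\in\mathcal U_c$ and $x^k\to\bar x\notin\Omega$. By Proposition 3.1(a), $\|P(\bar x)\|<\delta$, so $N(\bar x)$ must be singular and $w(x^k)\to0$. The same estimate now gives $P(\bar x)=0$. This contradicts (A2) and Lemma 2.2.

Thus $\Phi_c=B_c+\frac12$ near every point outside $\Omega$, which proves smoothness. We also obtain
$$\nabla\Phi_c=\theta\,\nabla\Psi_c+(1-\theta)\frac c4J^*P,\qquad\theta=\chi'(\Psi_c-B_c)\in[0,1].\tag{3.5}$$
Here $\theta>0$ exactly on $\mathcal U_c$, and the first term is omitted elsewhere.

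Suppose that $\nabla\Phi_c(x)=0$. There are three cases.

- If $\theta=1$, Proposition 3.1(b) gives $E=0$ and then $D=0$. So $x$ is a KKT point.
- If $0<\theta<1$, parts (b) and (c) show that both $\nabla\Psi_c$ and $J^*P$ have positive inner product with $E$. This contradicts (3.5).
- If $\theta=0$, then $\nabla\alpha(x)=0$, and $x$ is infeasible by (3.3).

Conversely, at a KKT point $\theta=1$ and $\nabla\Psi_c=0$. An infeasible point with $J^*P=0$ cannot belong to $\mathcal U_c$, by (2.4) and Proposition 3.1(a). It is therefore stationary by (3.5). □

To compare minimizers, we show that $\Psi_c(x)$ dominates the objective at a nearby feasible point.

**Lemma 3.3.** *Let $x\in\mathcal U_c$ and $x^+=x-J^*N^{-1}D$. Then $\|P(x^+)\|\le2d^2/w^2$ and $f(x^+)\le\Psi_c(x)$. Moreover, there is a feasible $\tilde x$ with*
$$\|\tilde x-x\|\le\frac{2d}w,\qquad f(\tilde x)\le\Psi_c(x)-\frac\omega4d^2 .$$

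*Proof.* Put $v=N^{-1}D=(a,V)$ and $z=(0,Z)$. We have $\|v\|\le d/w\le0.007w$, so $x^+$ lies in the ball of Lemma 2.4. Since $JJ^*v=D-G\circ v$,
$$G-JJ^*v=z+z\circ v+D\circ v .$$
The matrix part of $z+z\circ v$ is $(I+\frac12V)Z(I+\frac12V)-\frac14VZV$, and $\|Z\|\le2$. Taylor's formula therefore gives
$$\|P(x^+)\|\le\tfrac12\|v\|^2+\tfrac12\|v\|^2+d\|v\|\le2d^2/w^2 .$$
Also $\langle\nabla f,J^*v\rangle=\langle Ny,v\rangle=\langle y,D\rangle$, so
$$f(x^+)\le f(x)-\langle y,D\rangle+\frac{d^2}{2w^2}\le\Psi_c(x).$$

Let $\tilde x$ minimize $u\mapsto\|P(u)\|+\frac w3\|u-x^+\|$ over the ball. Comparison with $u=x^+$ gives $\|\tilde x-x^+\|\le6d^2/w^3$. Hence $\|\tilde x-x\|\le2d/w<w/10$, and $\tilde x$ is an interior point. If it were infeasible, the gradient of $\|P\|$ there would have norm at most $w/3$. Lemma 2.4 says that this norm is at least $w/2$. So $\tilde x$ is feasible, and
$$f(\tilde x)\le f(x)-\langle y,D\rangle+\frac{7d^2}{w^3}\le\Psi_c(x)-\frac\omega4d^2.\qquad\square$$

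Let $p^*\in[-1,1]$ be the infimum in (1.1).

**Theorem 3.4.** *Assume (A1) and (A2), and let $c>0$ be arbitrary.*

(a) *$\inf\Phi_c=p^*$, and $\Phi_c$ and (1.1) have the same global minimizers.*

(b) *A feasible point is a local minimizer of $\Phi_c$ if and only if it is a local minimizer of (1.1).*

(c) *If $\alpha$ has no infeasible stationary point, then $\Phi_c$ and (1.1) have the same local minimizers. This holds when $h$ is affine and $g$ is concave in the semidefinite order.*

*Proof.* (a) If $\Phi_c(x)<2$, then $\Phi_c(x)=\Psi_c(x)$ and $x\in\mathcal U_c$. Lemma 3.3 then gives $\Phi_c(x)\ge p^*$. Together with (3.3), this shows that $\inf\Phi_c=p^*$ and that every solution of (1.1) minimizes $\Phi_c$. Conversely, a global minimizer of $\Phi_c$ is stationary with $\theta=1$. It is therefore a KKT point, at which $f=\Phi_c=p^*$.

(b) Under either hypothesis the point $x^*$ is a KKT point, so $\Phi_c(x^*)=f(x^*)$. If it minimizes $\Phi_c$ locally, then it solves (1.1) locally by (3.3). Conversely, suppose it solves (1.1) locally. As $x\to x^*$ we have $d\to0$, so the point $\tilde x$ of Lemma 3.3 tends to $x^*$. For $x$ near $x^*$ this gives $\Phi_c(x)=\Psi_c(x)\ge f(\tilde x)\ge f(x^*)$.

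(c) Combine (b) with Theorem 3.2. In the last case $\alpha$ is convex with minimum zero, so all its stationary points are feasible. □

The bound $M$ enters $\Phi_c$ through the normalization (A1). Some information of this kind is needed even for the single constraint $x_1=0$ in $\mathbb R^2$, where $\alpha=x_1^2$ has no infeasible stationary point.

**Proposition 3.5.** *Let $\Theta$ be a $C^1$ function of $x\in\mathbb R^2$ and of the list $j^kf(x)$ of partial derivatives of $f$ of order at most $k$. Suppose that, for every smooth compactly supported $f$, the function $x\mapsto\Theta(x,j^kf(x))$ has no stationary point with $x_1\ne0$. Then $\Theta$ depends on $x$ alone.*

*Proof.* For $|\sigma|=k$, let $\Theta_\sigma$ be the derivative of $\Theta$ with respect to the entry $\partial^\sigma f$. The $i$th partial derivative of the composite function is
$$\sum_{|\sigma|=k}\Theta_\sigma\,\partial^{\sigma+e_i}f(x)$$
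plus terms determined by $(x,j^kf(x))$.

Suppose some $\Theta_\sigma$ is nonzero at an argument with $x_1\ne0$. The resulting linear map from the derivatives of order $k+1$ to $\mathbb R^2$ is then onto. Indeed, its adjoint multiplies a linear form by the nonzero polynomial $\sum\Theta_\sigma\zeta^\sigma$, and is therefore injective. We can thus choose $f$ so that $x$ is stationary, a contradiction.

By continuity, all $\Theta_\sigma$ with $|\sigma|=k$ vanish identically. Repeat the argument for $k-1,\dots,0$. □

## 4 Second-order Property of $\Phi_c$

Let $x^*$ be a KKT point with multiplier $y^*=(\lambda^*,Y^*)$. Until Section 4.1, quantities without an argument are evaluated at $x^*$.

Choose an orthonormal basis that diagonalizes both $g(x^*)$ and $Y^*$. Let $I_+$ index the positive eigenvalues $g_i$ of $g(x^*)$, let $I_-$ index the positive eigenvalues $s_j$ of $Y^*$, and let $I_0$ contain the remaining indices. In this basis, define
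$$\mathcal V=\{(0,U):U_{I_0I_-}=0,\ U_{I_-I_-}=0\},\qquad
\Sigma\big((0,U)\big)=2\sum_{i\in I_+,\,j\in I_-}\frac{s_j}{g_i}U_{ij}^2 .$$

**Definition 4.1** ([20]). The *strong second-order sufficient condition* holds at $x^*$ if
$$\langle\xi,H\xi\rangle+\Sigma(J\xi)>0\quad\text{for all }\xi\ne0\text{ with }J\xi\in\mathcal V .$$

We use the following description from [20], recalled in [15, Proposition 4.3]. Every $R\in\partial\Pi_K(G-y^*/\omega)$ acts blockwise:

- It is zero on $\mathbb R^m$ and on the blocks $I_0I_-$ and $I_-I_-$.
- It is the identity on the blocks $I_+I_+$ and $I_+I_0$.
- It multiplies the entry $(i,j)\in I_+\times I_-$ by $g_i/(g_i+s_j/\omega)$.
- On the block $I_0I_0$ it is a self-adjoint operator between $0$ and the identity.

Let $\bar R$ be the operator of this form that is the identity on $I_0I_0$. Then $R\preceq\bar R$ and $Ry^*=0$ for all such $R$.

**Proposition 4.2.** *For $\xi\in\mathbb X$, let*
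$$q(\xi)=\min_{\eta\in\mathcal V}\Big\{\langle\xi,H\xi\rangle+\Sigma(\eta)-2\langle y'\xi,J\xi-\eta\rangle+\omega\|J\xi-\eta\|^2\Big\}.\tag{4.1}$$
*Every $W\in\partial\nabla\Phi_c(x^*)$ satisfies $\langle\xi,W\xi\rangle\ge q(\xi)$ for all $\xi$. For one such $W$, equality holds for all $\xi$.*

*Proof.* Near $x^*$ we have $\Phi_c=\Psi_c$, and (3.4) reads
$$\nabla\Psi_c(x)=r(x)+\big(\omega(x)\mathcal JG(x)-\mathcal Jy(x)\big)^*D(x)+\tfrac12\|D(x)\|^2\nabla\omega(x).$$
Here $D(x)=G(x)-\Pi_K(F(x))$ with $F(x)=G(x)-y(x)/\omega(x)$. Since $D(x^*)=0$, only the derivatives of $r$ and of the factor $D$ in the middle term contribute at $x^*$.

Put $u=J\xi-y'\xi/\omega$. Then $\mathcal JF(x^*)\xi$ differs from $u$ by a multiple of $y^*$. By the chain rule for generalized Jacobians applied to a vector [5, Section 2.6], for each $W$ and $\xi$ there is an $R$ as above such that
$$\begin{aligned}\langle\xi,W\xi\rangle&=\langle\xi,H\xi\rangle-\langle y'\xi,J\xi\rangle+\omega\langle u,J\xi-Ru\rangle\\
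&=\langle\xi,H\xi\rangle+\omega\langle u,u-Ru\rangle-\|y'\xi\|^2/\omega .\end{aligned}\tag{4.2}$$
This expression is smallest for $R=\bar R$. Entrywise minimization gives
$$\omega\langle u,u-\bar Ru\rangle=\min_{\eta\in\mathcal V}\{\Sigma(\eta)+\omega\|u-\eta\|^2\}.$$
Expanding the square shows that (4.2) equals $q(\xi)$ when $R=\bar R$.

It remains to realize $\bar R$. Let $T$ extract the $I_0I_0$ block of an element of $\mathbb Y$. Since $T(G\circ v)=0$ for all $v$, the operator $TJJ^*N^{-1}T^*$ is the identity. Also
$$\|Ty'J^*N^{-1}T^*\|/\omega\le5/(\omega w^3)<1 .$$
Hence $T\mathcal JF(x^*)=T(J-y'/\omega)$ is onto, and we may choose $\xi_0$ with $T\mathcal JF(x^*)\xi_0=I$.

For small $t>0$, the matrix part of $F(x^*+t\xi_0)$ has $|I_+|+|I_0|$ positive eigenvalues and $|I_-|$ negative ones. So $\Pi_K$ is differentiable there, and its derivative tends to $\bar R$ as $t\downarrow0$. The limit of $\nabla^2\Phi_c(x^*+t\xi_0)$ is the required $W$. □

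The next proof uses the first power of the Lyapunov operator in $N$. With this choice, the mixed terms between tangential and transversal directions cancel exactly. The size of $\omega$ is then unrelated to the margin in Definition 4.1.

**Theorem 4.3.** *Assume (A1) and (A2), let $c>0$ be arbitrary, and let $x^*$ be a KKT point. All elements of $\partial\nabla\Phi_c(x^*)$ are positive definite if and only if the strong second-order sufficient condition holds at $x^*$.*

*Proof.* By Proposition 4.2, we must decide when $q$ is positive definite. If $J\xi\in\mathcal V$, the choice $\eta=J\xi$ gives $q(\xi)\le\langle\xi,H\xi\rangle+\Sigma(J\xi)$. This proves necessity.

For sufficiency, let $Q(\xi,\eta)=\langle\xi,H\xi\rangle+\Sigma(\eta)$ on $\mathbb X\times\mathcal V$. Write $Q[\cdot,\cdot]$ and $\Sigma[\cdot,\cdot]$ for the associated symmetric bilinear forms. For $v\in\mathbb Y$ and $\eta\in\mathcal V$, inspection of the entries shows that
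$$G\circ v\in\mathcal V,\qquad\Sigma[\eta,G\circ v]=\langle y^*\circ\eta,v\rangle .\tag{4.3}$$

Given $(\xi,\eta)$, put
$$e=J\xi-\eta,\qquad v=N^{-1}e,\qquad p=(J^*v,\,-G\circ v),\qquad\tilde\xi=\xi-J^*v .$$
Then $J\tilde\xi=\eta+G\circ v\in\mathcal V$, so $(\xi,\eta)-p=(\tilde\xi,J\tilde\xi)$. By (4.3) and (2.1) with $r=0$,
$$Q[(\xi,\eta),p]=\langle JH\xi-y^*\circ\eta,v\rangle=\langle y'\xi,e\rangle+\langle y^*\circ e,v\rangle .$$
The expression minimized in (4.1) therefore equals
$$Q(\tilde\xi,J\tilde\xi)+\omega\|e\|^2+2\langle y^*\circ e,v\rangle-Q(p).$$
By (2.2) and (4.3),
$$|Q(p)|\le\frac{3\|e\|^2}{w^3},\qquad 2|\langle y^*\circ e,v\rangle|\le\frac{2\|e\|^2}{w^2}.$$
So the expression is at least $Q(\tilde\xi,J\tilde\xi)+\frac\omega2\|e\|^2$. Under Definition 4.1 this is positive unless $\tilde\xi=0$ and $e=0$, in which case $\xi=0$. □

The projection $\Pi_K$ is strongly semismooth [21], so $\nabla\Phi_c$ is semismooth near $x^*$. Under the equivalent conditions of Theorem 4.3, the semismooth Newton method for $\nabla\Phi_c=0$ therefore converges locally and superlinearly [18], for every $c>0$. The convergence is quadratic for $C^4$ data.

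### 4.1 Linear Semidefinite Programming

We turn to the problem
$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\in\mathbb S^n_+\}.\tag{4.4}$$
A multiplier $(\lambda^*,Y^*)$ is *dual nondegenerate* if $\mathcal A^*\mathbb R^m+\operatorname{lin}\mathcal T_{\mathbb S^n_+}(Y^*)=\mathbb S^n$. When the multiplier is unique, this is equivalent to the strong second-order sufficient condition [3]. We first show that the function of [15] does have a threshold here.

**Example 4.4.** Take $n=2$ and the single equation $\langle A,X\rangle=1$, with
$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad X(t)=\begin{pmatrix}1-2t&t\\t&0\end{pmatrix}.$$
Every feasible point is nondegenerate, because $A$ is invertible. The solution is $X(0)$, with multiplier $(0,C)$, which is dual nondegenerate because $A_{11}\ne0$.

Along $X(t)$, the estimate $(\mu,Y)$ of [15, (2.2)] with $\zeta_1=1$ minimizes
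$$\|C+\mu A-Y\|^2+\|X(t)Y+YX(t)\|^2$$
plus a regularization whose weight is $O(t^4)$. The residual vanishes at $t=0$. Hence the derivative $(\dot\mu,\dot Y)$ at $t=0$ minimizes
$$(\dot\mu-\dot Y_{11})^2+4\dot Y_{11}^2+2(\dot\mu-\dot Y_{12})^2+2(\dot Y_{12}+1)^2+(2\dot\mu-\dot Y_{22})^2 .$$
This gives $\dot\mu=-\frac59$, $\dot Y_{11}=-\frac19$ and $\dot Y_{12}=-\frac79$.

The objective and the equality residual vanish along $X(t)$. The only positive eigenvalue of $Y-cX(t)$ is $Y_{22}+t^2(\frac79+c)^2/(1+c)+o(t^2)$. So the penalty function of [15] equals
$$\frac{\|\Pi_{\mathbb S^2_+}(Y-cX(t))\|^2-\|Y\|^2}{2c}
=\Big(\frac{77/81+c}{1+c}-\frac1{162c}\Big)t^2+o(t^2).$$
For $c\le1/162$ the coefficient is negative, so the solution is not even a local minimizer. Thus [15, Theorem 4.7] needs the restriction to large $c$.

From now on, assume that $\operatorname{tr}X=1$ is one of the equations in (4.4), and scale the cost so that $\|C\|\le1$. On $\{\|P\|\le1\}$ we have $\|X\|\le3+\sqrt n$. Hence (A1) holds after division by
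$$M=4+\sqrt n+\|\mathcal A\|.$$
All quantities below refer to the problem normalized in this way.

Assumption (A2) holds, for example, when the equations fix the diagonal of $X$ at positive values. By Sard's theorem on the manifolds of matrices of fixed rank, it also holds for almost every right-hand side for which the problem is feasible; compare [1].

**Theorem 4.5.** *Suppose that (4.4) includes the trace equation and satisfies (A2). For every $c>0$, the function $\Phi_c$ has compact sublevel sets, and its stationary points are exactly the optimal solutions. At a solution, all elements of $\partial\nabla\Phi_c$ are positive definite if and only if the multiplier is dual nondegenerate.*

*Proof.* The function $\alpha$ is convex and coercive, and $\Phi_c=B_c+\frac12$ outside the bounded set $\Omega$. The KKT points of (4.4) are its optimal solutions. Now apply Theorems 3.2 and 4.3 and the equivalence from [3]. □

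Although $c$ plays no role in exactness, a large value improves the global shape of $\Phi_c$. Let $\nu\in(0,1]$ be the minimum of $w$ on the feasible set. It does not depend on $C$.

**Theorem 4.6.** *Under the hypotheses of Theorem 4.5, let $c\ge10^8\nu^{-5}$. Then $\Phi_c$ is quasar-convex: for every solution $x^*$ and every $x\in\mathbb S^n$,*
$$\langle\nabla\Phi_c(x),x-x^*\rangle\ge\tfrac1{15}\big(\Phi_c(x)-p^*\big).$$

*Proof.* Write $G^*=G(x^*)$ and $y^*=y(x^*)=(\lambda^*,Y^*)$. Other quantities are evaluated at $x$. By (3.5), it suffices to bound the contribution of $\nabla\Psi_c$ when $\theta>0$, and that of $\nabla B_c$ when $\theta<1$.

*Step 1: $\theta>0$.* By Lemma 3.3 there is a feasible point within $0.014w$ of $x$. Since $\|\nabla w\|\le3$, this gives $w\ge\nu/2$. Using $\langle\hat y,z\rangle=0\le\langle\hat y,G^*\rangle$, we find
$$\langle E,x-x^*\rangle=f-p^*-\langle\hat y,G-G^*\rangle\ge\Psi_c-p^*+\frac\omega2d^2 .\tag{4.5}$$
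Since $\nabla f=J^*y^*$ and $G^*\circ y^*=0$, the definition of $y$ and (2.1) give
$$N(y-y^*)=-G\circ y^*,\qquad Ny'(x-x^*)=N(x^*)(y-y^*).$$
Put $z=(0,Z)$ and $s=\langle z,y^*\rangle\ge0$. Then $\|ZY^*\|^2\le\|Z\|\|Y^*\|s\le2s/\nu$, so
$$\|y-y^*\|\le\frac2\nu\Big(\sqrt{2s/\nu}+\frac d\nu\Big).$$
As $\|N(x^*)\|\le2$, both $|\langle D,y'(x-x^*)\rangle|$ and $|\langle D,y-y^*\rangle|$ are at most
$$\frac{2d}w\|y-y^*\|\le\frac s4+136\,\nu^{-5}d^2 .\tag{4.6}$$
Since $f-p^*=\langle y^*,G\rangle$, it follows that
$$\Psi_c-p^*=s+\langle y^*-y,D\rangle+\frac\omega2d^2\ge\frac34s .$$

The map $N(\cdot)$ is affine and $N(x^*)\succeq0$, so (2.3) gives $\langle\nabla w,x^*-x\rangle\ge-w$. Hence
$$\frac{d^2}2\langle\nabla\omega,x-x^*\rangle\ge-2\cdot10^6w^{-4}d^2\ge-3.2\cdot10^7\nu^{-4}d^2.\tag{4.7}$$
Insert (4.5)–(4.7) into (3.4) and use $\omega/2\ge5\cdot10^7\nu^{-5}$. The result is
$$\langle\nabla\Psi_c,x-x^*\rangle\ge\Psi_c-p^*-\frac s4\ge\frac23(\Psi_c-p^*)\ge\frac23(\Phi_c-p^*).$$

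*Step 2: $\theta<1$.* We claim that $c\alpha>1$. Let $\bar x$ be the projection of $x$ onto the feasible set. Its optimality conditions give $\bar x-x=J^*v$, with $v\in K^*$ and $\langle v,G(\bar x)\rangle=0$. Then $N(\bar x)v=J(\bar x-x)$, so $\|v\|\le\|\bar x-x\|/\nu$. Also
$$\|\bar x-x\|^2=-\langle v,G\rangle\le\|v\|\sqrt\alpha .$$
Thus $\|\bar x-x\|\le\sqrt\alpha/\nu$.

If $c\alpha\le1$, Lemma 2.4 at $\bar x$ gives $x\in\Omega$ and $w\ge\nu/2$, so that $\omega\le1.16c$. Taking $z=\Pi_K(G)$ in (3.1) then yields
$$\Psi_c\le1+2\sqrt\alpha/\nu+0.58<2 .$$
This means $\theta=1$, a contradiction. The claim follows.

Consequently $\Phi_c-p^*\le\frac72+\frac c8\alpha\le\frac{29}8c\alpha$. On the other hand,
$$\langle\nabla B_c,x-x^*\rangle=\frac c4\langle P,G-G^*\rangle\ge\frac c4\alpha\ge\frac1{15}(\Phi_c-p^*).\qquad\square$$

Theorem 4.6 has a consequence for complexity. For $c=10^8\nu^{-5}$, the set $\mathcal U_c$ lies in a compact subset of $\Omega$ that is independent of $C$. So $\nabla\Phi_c$ has a global Lipschitz constant that depends only on the constraints.

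The method of [16] minimizes a quasar-convex function with Lipschitz gradient to accuracy $\varepsilon$ in $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ evaluations of the function and its gradient. Started at $X=0$, it does so here with a constant independent of $C$, and without strict complementarity or uniqueness of the solution. If $\Phi_c(x)\le p^*+\varepsilon$ with $\varepsilon<1$, Lemma 3.3 gives $\omega d^2\le4\varepsilon$. The explicit point $x^+$ then satisfies $f(x^+)\le p^*+\varepsilon$ and $\|P(x^+)\|\le\varepsilon$. Restart schemes also turn growth conditions into faster rates [19]. Here the rate comes from a single unconstrained minimization.

## 5 Conclusions

For nondegenerate semidefinite programs with $C^3$ data and a known bound on the data and their first two derivatives, a differentiable exact penalty function needs no threshold. For every $c>0$, the function (3.2) preserves the KKT points, the global minimizers, the feasible local minimizers and the strong second-order sufficient condition. Its only other stationary points are the infeasible stationary points of the constraint violation, and convex constraints have none.

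The results have three limitations. Nondegeneracy is required at all feasible points. The accelerated rate in the linear case, unlike exactness, requires a large parameter. Finally, the constant and the exponent in $\omega$ were chosen to keep the proofs short, and we make no claim about numerical performance.
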